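# Nonparametric Identification of Counterfactual Distributions without Completeness: Injective Outcome Mechanisms and Additive Analytic Treatment Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous scalar treatment confounded by a latent vector of unknown finite dimension. After an unknown monotone transformation, the treatment is an unknown function of an instrument and the latent vector, plus independent noise with an unknown positive real-analytic density. The outcome mechanism is unknown and injective in the latent vector, and its output is observed exactly or through known, deconvolvable noise. Under Lipschitz and support conditions, we prove that the law of every potential outcome is globally identified if the instrument has connected support and affects almost every latent type. No completeness, monotonicity, large-support or genericity condition is needed. If the latent variable is scalar, or is locally determined by its response to the instrument, the joint law of all potential outcomes is identified as well. With Gaussian treatment noise and latent dimension $d$, a discrete instrument inducing $4d+5$ distinct mean doses for almost every type suffices, while $d-1$ need not. As an application, we prove counterfactual identifiability of the scalar IV-VAE of Sun and Zhang, with ReLU decoders and learned variances, under injectivity and the same relevance condition.

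## 1 Introduction

An instrumental variable (IV) gives exogenous variation in a treatment. To turn this variation into the distribution of a potential outcome $Y(a)$, one needs further structure, and for continuous treatments there are two main routes.

The first assumes completeness (Newey and Powell 2003; Chernozhukov and Hansen 2005). In nonseparable models this typically gives local identification (Chen et al. 2014), unless completeness is imposed at every competing parameter value. The second assumes that the treatment is monotone in a scalar disturbance (Imbens and Newey 2009; Torgovitsky 2015; D'Haultfœuille and Février 2015), or cyclically monotone in a disturbance of the treatment's own dimension (Gunsilius 2026). The resulting control function generally fails when first-stage heterogeneity has more dimensions than the treatment (Kasy 2011).

Sun and Zhang (2026) propose to use the instrument to learn the confounder itself. Their IV-VAE has one decoder for the treatment given the instrument and the confounder, and one for the outcome given the treatment and the confounder. Both decoders add Gaussian noise. Their identification statement (Theorem 5) assumes completeness and a confounder that is an exact function of treatment and outcome, so it does not cover the fitted model. We make no use of it. This leaves open whether an IV-VAE that fits the data perfectly has the right causal implications. Related latent variable methods can fail in this respect (Rissanen and Marttinen 2021).

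Our main result answers the question in a much larger model. Both mechanisms, the latent dimension, the latent law, the treatment scale and the treatment noise density are unknown. The substantive restrictions are an injective outcome mechanism and additive treatment noise with an analytic density. Theorem 1 shows that *relevance is then enough*. One scalar instrument, ranging over an arbitrarily short interval, identifies the law of $Y(a)$ at every dose, provided almost every latent type responds to it. Types may respond in different directions and non-monotonically. The conclusion holds for every such model, against every competitor in the class.

We then treat discrete instruments under Gaussian noise (Theorem 2), joint counterfactual laws (Theorem 3), and the scalar ReLU IV-VAE (Theorem 4). Proposition 1 shows that additivity, injectivity, analyticity and relevance cannot simply be dropped.

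Several ingredients have precedents. Removing known noise and then cancelling a Jacobian by comparing log densities is standard in identifiable representation learning (Khemakhem et al. 2020). Differentiating a log-density identity is the usual tool for additive and post-nonlinear noise models (Hoyer et al. 2009; Zhang and Hyvärinen 2009). D'Haultfœuille (2011) derives completeness from a first stage that is additive in the instrument, using large support.

For injective multivariate outcomes, Kono (2024) studies cyclically monotone mechanisms and discrete treatments. He obtains local identification, which becomes global when some instrument value determines the treatment. Braun, Peña and Daoud (2025) state identification under triangular monotonicity and positivity. Both properties hold in Proposition 1(a), so some further restriction is needed. To our knowledge, the step that replaces completeness here is new: a finite-rank identity combined with an analysis of singularities (Lemma 1).

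Section 2 identifies counterfactual marginals. Section 3 treats joint distributions and the IV-VAE. Section 4 gives the counterexamples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Counterfactual marginals with unmeasured confounding

### 2.1 Identification with a continuous instrument

We observe $(S,A,Y)$. The instrument $S$ has support $\mathcal S$ in a Euclidean space, the treatment $A$ ranges over an open interval $\mathcal A$, and $Y\in\mathbb R^D$. A *model* consists of mutually independent variables $S$, $Z\in\mathbb R^d$, $\varepsilon$, $\eta$ and the equations

$$
T(A)=\mu(S,Z)+\varepsilon,\qquad Y(a)=g(a,Z)+\eta,\qquad Y=Y(A). \tag{1}
$$

We call the function $\mu(\cdot,z)$ the *response profile* of type $z$. Two models are *equivalent* if they give the same law of $(S,A,Y)$. Objects of the second model carry a tilde.

**Assumption 2.1 (Treatment mechanism).** The map $T:\mathcal A\to\mathbb R$ is an increasing $C^1$ diffeomorphism. The function $\mu$ is continuous on $\mathcal S\times\mathbb R^d$, and each $\mu(s,\cdot)$ is locally Lipschitz. The noise $\varepsilon$ has a positive real-analytic density $f$ on $\mathbb R$. The law $P$ of $Z$ has support $\mathbb R^d$.

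**Assumption 2.2 (Injective outcome mechanism).** The map $\Gamma(a,z)=(a,g(a,z))$ is injective with closed image in $\mathcal A\times\mathbb R^D$. Both $\Gamma$ and $\Gamma^{-1}$ are locally Lipschitz.

**Assumption 2.3 (Outcome noise).** One of the following holds throughout the class of models.

- (a) The law of $\eta$ is known and its characteristic function has no zeros. This includes $\eta=0$.
- (b) $\eta\sim N(0,\sigma^2I)$ with $\sigma\ge0$ unknown, and $d<D$.

**Assumption 2.4 (Relevance).** The set $\mathcal S$ is connected, and $\mu(\cdot,z)$ is non-constant on $\mathcal S$ for Lebesgue-almost every $z$.

**Theorem 1 (Identification).** *Consider two equivalent models satisfying Assumptions 2.1–2.3, the first of which satisfies Assumption 2.4. Then $Y(a)$ and $\tilde Y(a)$ have the same law for every $a\in\mathcal A$.*

*Moreover, $\tilde d=d$, and there are constants $\lambda>0$, $\kappa_1,\kappa_2$ and a homeomorphism $(a,z)\mapsto(a,\psi_a(z))$ of $\mathcal A\times\mathbb R^d$ such that, for all $a,s,z$,*

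$$
\begin{gathered}
\psi_a(Z)\overset d=\tilde Z,\qquad \tilde g(a,\psi_a(z))=g(a,z),\qquad \tilde\eta\overset d=\eta,\\
\tilde T=\lambda T+\kappa_1,\qquad \tilde\mu(s,\psi_a(z))=\lambda\mu(s,z)+\kappa_2,\qquad \tilde\varepsilon\overset d=\lambda\varepsilon+\kappa_1-\kappa_2 .
\end{gathered} \tag{2}
$$

**Remark 1 (Scope).** Gaussian, logistic, Student and Gumbel densities are positive and analytic. So is the convolution of any law with a Gaussian. The analyst need not know which density applies. Assumption 2.2 holds, for example, when $g$ is $C^1$ and each $g(a,\cdot)$ is a diffeomorphism of $\mathbb R^d$.

**Remark 2 (Ordinary relevance).** Suppose $\mathcal S$ is connected and each $\mu(s,\cdot)$ is analytic, as for a tanh network. If $A$ and $S$ are dependent, two of these functions differ, and hence differ almost everywhere. Assumption 2.4 then follows from the usual, testable relevance condition.

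To see the idea of the proof, suppose that $\eta=0$ and that $Y(a)$ has a density. Then

$$
p(a,y\mid s)=p_{Y(a)}(y)\,T'(a)\,f\big(T(a)-\mu(s,z)\big),\qquad y=g(a,z).
$$

If the instrument could move every type to the peak of $f$, maximizing over $s$ would give $p_{Y(a)}$ up to normalization. A short instrument reveals only a piece of the graph of $f$, with unknown horizontal parametrization and unknown vertical scale.

We show that the scale is nevertheless determined. Continue this piece uphill in two equivalent models. If one reaches a critical point before the other, a certain family of functions acquires fractional-power singularities and spans an infinite-dimensional space. But a $d$-dimensional confounder confines that family to a space of dimension $d+1$. The ratio of the two candidate densities of $Y(a)$ is therefore restricted to countably many values, and its regularity forces it to equal one. Appendices A and B give the details.

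### 2.2 Identification with a discrete instrument

For Gaussian noise, counting zeros of a polynomial replaces analytic continuation.

**Theorem 2 (Finitely many instrument values).** *Consider two equivalent models satisfying Assumptions 2.1–2.3 in which $\varepsilon$ and $\tilde\varepsilon$ are Gaussian, with possibly different parameters. Let $\mathcal S$ be arbitrary. Suppose that, for Lebesgue-almost every $z$, the profile $\mu(\cdot,z)$ takes at least $4d+5$ distinct values. Then all conclusions of Theorem 1 hold.*

The condition only counts values and involves no rank restriction. By Proposition 1(e), the required number must grow linearly in $d$.

## 3 From marginals to joint distributions: learning the confounder

### 3.1 Identification of the representation

Theorem 1 recovers the response profile $\mu(\cdot,Z)$ up to an affine normalization. This is the part of $Z$ that confounds, since $Y(a)\perp\!\!\!\perp A\mid\mu(\cdot,Z)$. Joint counterfactuals also require that $\psi_a$ not vary with $a$.

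**Theorem 3 (Joint counterfactuals).** *In the setting of Theorem 1 or 2, suppose that either*

- *(i) $d=1$, or*
- *(ii) the points $z$ that are isolated in $\{z':\mu(\cdot,z')=\mu(\cdot,z)\}$ are dense in $\mathbb R^d$.*

*Then $\psi_a=\psi$ does not depend on $a$. Thus the confounder is identified up to a homeomorphism, and the two models give the same joint law of $\big(S,A,Y,(Y(a))_{a\in\mathcal A}\big)$.*

Condition (ii) holds if the gradients $\nabla_z\mu(s,z)$, $s\in\mathcal S$, span $\mathbb R^d$ for a dense set of $z$. When $\eta=0$, the theorem identifies each individual's whole dose-response curve from that individual's $(A,Y)$.

**Remark 3 (Non-confounding coordinates).** Some condition of this kind is needed. If $Z$ is standard normal and $\mu$ ignores two coordinates, rotating them by the angle $a$ inside $g$ changes joint counterfactuals but not the observed law. Even then, Theorem 1 identifies the law of $Y(a)$ given the profile. The conditional Fréchet–Hoeffding bounds of Sun and Zhang (2026) can therefore be formed with the profile as covariate.

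### 3.2 IV-VAE with learned variances

Call (1) a *scalar ReLU IV-VAE* if:

- $d=D=1$, $\mathcal A=\mathbb R$ and $T$ is the identity;
- $Z\sim N(0,1)$, $\varepsilon\sim N(0,\sigma_A^2)$ and $\eta\sim N(0,\sigma_Y^2)$, with $\sigma_A,\sigma_Y>0$ unknown;
- $\mu$ and $g$ are continuous and piecewise affine with finitely many pieces, and every $g(a,\cdot)$ is injective.

Assumption 2.3 does not cover this class, and $\sigma_Y$ need not be identified in it. The counterfactuals are identified nonetheless.

**Theorem 4 (IV-VAE).** *Suppose the data come from a scalar ReLU IV-VAE satisfying Assumption 2.4. Every equivalent scalar ReLU IV-VAE gives the true joint law of $\big(S,A,Y,(Y(a))_{a\in\mathbb R}\big)$.*

Consider the population objective of Sun and Zhang with Kullback–Leibler weight one and an unrestricted encoder $q$. Let the independence penalty be evaluated on a draw $\hat Z\sim q$. The objective equals

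$$
-\mathbb E\log p_\theta(A,Y\mid S)+\mathbb E\,\mathrm{KL}\big(q\,\|\,p_\theta(\cdot\mid A,Y,S)\big)+\lambda_H\,\mathrm{HSIC}(\hat Z,S),\qquad\lambda_H\ge0 .
$$

The true model with its exact posterior minimizes the first term and makes the other two zero. Every global minimizer over the class is therefore equivalent to the truth, and Theorem 4 applies to it.

## 4 The role of the assumptions

**Proposition 1.** *In each of the following cases there are two equivalent models with $\eta=0$ and different laws of $Y(a)$ for some $a$. In (a)–(d), all other hypotheses of Theorem 1 hold.*

- *(a) The variance of the Gaussian treatment noise may depend on $S$.*
- *(b) The map $g(a,\cdot)$ need not be injective.*
- *(c) The types in some ball do not respond to the instrument.*
- *(d) The density $f$ is positive and $C^\infty$ but not analytic.*
- *(e) The hypotheses of Theorem 2 hold with $4d+5$ replaced by $d-1$, for any given $d\ge3$, or by $2$, for $d=1$.*

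## 5 Discussion

Sun and Zhang list the relaxation of completeness and injectivity as an open direction. With additive analytic treatment noise, completeness can be replaced by relevance in every finite latent dimension, while injectivity cannot be removed. The fixed-shape noise in the treatment decoder is thus an identifying restriction. By Proposition 1(a), a decoder that learns an instrument-dependent variance can fit the data exactly and report an effect of one when the true effect is zero.

Our results concern identification only. They give no convergence rates or confidence intervals, and deconvolution and analytic continuation may make estimation slow. Discrete treatments are not covered. When $d=D$, an unknown outcome variance is handled only in the class of Theorem 4. We do not claim that the constant in $4d+5$ is optimal.

# Technical Appendix

## A An infinite-rank lemma for analytic densities

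Write $\ell=\log f$ and $\tilde\ell=\log\tilde f$. These functions are analytic and non-constant, so their level sets and their sets of critical points are discrete.

A *flank* of $\ell$ is a connected component of $\{\ell'\ne0\}$. Its *top* is the endpoint towards which $\ell$ increases. Since $f$ is positive and integrable, the top is finite, and it is a critical point.

Fix a flank $I$ of $\ell$ with top $x_0$ and a flank $\tilde I$ of $\tilde\ell$ with top $r_0$. Define an analytic function $\Theta$ on an interval $(0,v_{\max})$ by

$$
\Theta\big(\tilde\ell(r_0)-\tilde\ell(r)\big)=\tilde\ell'(r),\qquad r\in\tilde I .
$$

**Lemma 1.** *Let $J$ be a compact interval of positive length and let $\mathcal T\subset\mathbb R$ be uncountable. For each $t\in\mathcal T$, let $b_t,c_t$ be real numbers, and suppose that*

$$
t-J\subset I,\qquad \ell(t-J)+c_t\subset\tilde\ell(\tilde I),\qquad \ell(x_0)+c_t>\tilde\ell(r_0).
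$$

*Then the following functions of $m\in J$ span an infinite-dimensional space:*

$$
F_t(m)=\frac{\Theta\big(\tilde\ell(r_0)-\ell(t-m)-c_t\big)-b_t}{\ell'(t-m)},\qquad t\in\mathcal T .
$$

*Proof.* Replacing $\ell(x),t,m$ by $\ell(-x),-t,-m$ if necessary, we may assume that $\ell$ increases on $I$. Suppose that the span has finite dimension.

**Step 1. The singularity of $\Theta$.** Let $p\ge2$ be the order of vanishing of $v=\tilde\ell(r_0)-\tilde\ell(r)$ at $r_0$. The function $v^{1/p}$ on $\tilde I$ extends to an analytic coordinate near $r_0$. In this coordinate $\tilde\ell'$ vanishes to order exactly $p-1$. Hence, for small $v>0$, $\Theta(v)$ is a convergent power series in $v^{1/p}$ whose leading power is $v^\alpha$, where $\alpha=1-1/p\in(0,1)$. Its terms with exponents in $\alpha+\mathbb Z$ sum to $v^\alpha h(v)$, with $h$ analytic at $0$ and $h(0)\neq0$.

**Step 2. The singularity cannot move.** By the hypotheses, there is a unique $\rho_t\in I$ with $\ell(\rho_t)+c_t=\tilde\ell(r_0)$, and it lies to the right of $t-J$. Put $m_t=t-\rho_t<\min J$. The formula for $F_t$ is analytic on $(m_t,\max J]$, and

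$$
F_t(m_t+w)=\frac{\Theta\big(\ell(\rho_t)-\ell(\rho_t-w)\big)-b_t}{\ell'(\rho_t-w)} . \tag{3}
$$

Because $\ell'(\rho_t)>0$, this equals $C_0+C_1w^\alpha+O(w)$ as $w\downarrow0$, with $C_1\ne0$. So $F_t$ has no analytic extension across $m_t$.

It follows that functions $F_t$ with distinct $m_t$ are linearly independent. Indeed, a linear relation on $J$ continues down to the largest $m_t$ that it involves, and exactly one of its terms is singular there. Thus $m_t$ takes finitely many values, and $m_t=m_*$ for uncountably many $t$. The corresponding numbers $\rho_t=t-m_*$ form an uncountable set $\mathcal R\subset I$.

**Step 3. Removing $b_t$.** Let $B(\rho,w)=\{\ell(\rho)-\ell(\rho-w)\}/w$. This function is analytic, and $B(\rho,0)=\ell'(\rho)>0$ on $I$. Expand (3) in powers of $w^{1/p}$. The terms with exponents in $\alpha+\mathbb Z$ sum to $w^\alpha E(\rho_t,w)$, where

$$
E(\rho,w)=\frac{B(\rho,w)^\alpha\,h\big(wB(\rho,w)\big)}{\ell'(\rho-w)}=\sum_{n\ge0}e_n(\rho)w^n .
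$$

The number $b_t$ contributes only integer powers, so it does not appear. Each $e_n$ is defined and analytic on all of $I$.

A linear relation among the $F_t$ with $m_t=m_*$ continues to $(m_*,\max J]$, and so holds for each coefficient of the expansion. Hence the array $(e_n(\rho))_{n\ge0,\,\rho\in\mathcal R}$ has finite rank. Since $\mathcal R$ accumulates in $I$, a linear relation among the $e_n$ on $\mathcal R$ holds on $I$. Therefore the $e_n$ span a finite-dimensional space of functions on $I$.

**Step 4. Rescaling at the top of $I$.** Write $\ell(x_0)-\ell(x_0-y)=y^qG(y)$, with $q\ge2$, $G$ analytic and $G(0)>0$. Set $\rho=x_0-\delta$ and $w=\delta\omega$. As $\delta\downarrow0$, uniformly for $\omega$ in a small complex disc around $0$,

$$
\delta^{1-q}B\to G(0)\frac{(1+\omega)^q-1}{\omega},\qquad
\delta^{1-q}\ell'(\rho-w)\to qG(0)(1+\omega)^{q-1},\qquad wB\to0 .
$$

Put $\gamma=(q-1)(1-\alpha)$. Then, for a constant $C\ne0$,

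$$
\delta^\gamma E(x_0-\delta,\delta\omega)\to
C\left\{\frac{(1+\omega)^q-1}{\omega}\right\}^{\alpha}(1+\omega)^{1-q}=:\sum_{n\ge0}k_n\omega^n .
$$

Cauchy's formula gives $\delta^{\gamma+n}e_n(x_0-\delta)\to k_n$ for each $n$.

The limit function is analytic on $(-1,\infty)$ and unbounded as $\omega\downarrow-1$. It is therefore not a polynomial, and infinitely many $k_n$ are nonzero. The corresponding $e_n$ have distinct orders of growth at $x_0$, so they are linearly independent. This contradicts Step 3. ∎

## B Proof of Theorem 1

Steps 1, 2 and 4 do not use Assumption 2.4.

**Step 1. A log-density identity.** We first show that $\eta\overset d=\tilde\eta$. This is immediate under Assumption 2.3(a). Under (b), suppose $\sigma>\tilde\sigma$. Dividing characteristic functions shows that $(\tilde A,\tilde g(\tilde A,\tilde Z))$ has the law of $(A,g(A,Z)+\xi)$, where $\xi$ is an independent nondegenerate Gaussian vector. This law has a Lebesgue density. But it is carried by the image of $\tilde\Gamma$, which is null because $\tilde d<D$. This contradiction and symmetry give $\sigma=\tilde\sigma$.

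Dividing by the characteristic function of $\eta$, we find that the two models give the same law of $(A,g(A,Z))$ given $S=s$, for almost every $s$. These laws are weakly continuous in $s$, so they agree for every $s\in\mathcal S$. Their supports in $\mathcal A\times\mathbb R^D$ are the images of $\Gamma$ and $\tilde\Gamma$, which therefore coincide. Hence

$$
\Psi=\tilde\Gamma^{-1}\circ\Gamma,\qquad \Psi(a,z)=(a,\psi_a(z)),
$$

is a locally Lipschitz homeomorphism with locally Lipschitz inverse. In particular $\tilde d=d$, both $\Psi$ and $\Psi^{-1}$ preserve Lebesgue null sets, and $\tilde g(a,\psi_a(z))=g(a,z)$.

On $\mathcal A\times\mathbb R^d$ define

$$
x_s=T(a)-\mu(s,z),\qquad r_s=\tilde T(a)-\tilde\mu(s,\psi_a(z)).
$$

Let $\nu=T'(a)\,da\otimes P$, and let $\tilde\nu$ be the image of $\tilde T'(a)\,da\otimes\tilde P$ under $\Psi^{-1}$. Equality of the conditional laws says that $f(x_s)\,\nu=\tilde f(r_s)\,\tilde\nu$ for every $s$. So each ratio $\tilde f(r_s)/f(x_s)$ is a continuous version of $d\nu/d\tilde\nu$. As $\tilde\nu$ has full support, these versions agree everywhere. Thus one locally Lipschitz function $c(a,z)$ satisfies

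$$
\tilde\ell(r_s)=\ell(x_s)+c(a,z)\quad\text{for all }s,a,z,\qquad\qquad \nu=e^{c}\,\tilde\nu . \tag{4}
$$

**Step 2. A finite-rank identity.** Fix a countable dense set $\mathcal S_0\subset\mathcal S$. By Rademacher's theorem, at almost every $z$ all the functions $\mu(s,\cdot)$, $s\in\mathcal S_0$, are differentiable. For such $z$ let

$$
V_z=\operatorname{span}\{1,\ \partial_{z_1}\mu(\cdot,z),\dots,\partial_{z_d}\mu(\cdot,z)\}.
$$

This is a space of functions on $\mathcal S_0$. It has dimension at most $d+1$ and *does not depend on $a$*.

Substitute $z=\zeta(a,\tilde z):=\psi_a^{-1}(\tilde z)$ in (4), and differentiate in $a$ with $\tilde z$ fixed. Because $\Psi$ and $\Psi^{-1}$ preserve null sets, the chain rule applies almost everywhere, simultaneously for all $s\in\mathcal S_0$. It shows that

$$
\tilde T'(a)\,\tilde\ell'(r_s)-\ell'(x_s)\{T'(a)-\nabla_z\mu(s,z)\cdot\partial_a\zeta\}
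$$

does not depend on $s$. Hence, for almost every $(a,z)$, there are $F\in V_z$ and $b\in\mathbb R$ such that

$$
\tilde\ell'(r_s)=\ell'(x_s)F(s)+b\qquad\text{for all }s\in\mathcal S_0 . \tag{5}
$$

The same statement holds with the two models exchanged.

**Step 3. The function $c$ is constant.** Consider tuples $(N,I,\tilde I,J,\tilde J)$ of the following kind. The set $N$ is the intersection of $\mathcal S_0$ with an open ball of rational centre and radius. The intervals $I,\tilde I$ are flanks of $\ell,\tilde\ell$. The intervals $J,\tilde J$ are compact, with distinct rational endpoints. There are countably many such tuples.

Say that a tuple *fits* $(a,z)$ if

$$
\mu(N,z)\text{ is an infinite subset of }J,\qquad T(a)-J\subset I,\qquad \ell(T(a)-J)+c(a,z)\subset\tilde\ell(\tilde I),
$$

and the same three conditions hold with the models exchanged, $z$ replaced by $\psi_a(z)$ and $c$ by $-c$. Each tuple fits a Borel set of points.

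We claim that some tuple fits $(a,z)$ whenever $\mu(\cdot,z)$ is non-constant. Call $s$ *good* if $\ell'(x_s)\neq0$ and $\tilde\ell'(r_s)\ne0$. Since $\mathcal S$ is connected, $x_s$ takes uncountably many values. By (4), the points that are not good account for only countably many of them.

By continuity, each good $s$ lies in a rational ball for which all the required inclusions hold, with suitable $I,\tilde I,J,\tilde J$. There are countably many rational balls, so $\mu(\cdot,z)$ takes infinitely many values on one of these. By density it does so on the corresponding $N$. Finally, $\ell$ is injective on $I$, so (4) shows that $r_s$ also takes infinitely many values on $N$. This proves the claim.

Now let

$$
\mathcal C=\{\tilde\ell(r)-\ell(x):\ \tilde\ell'(r)=0,\ \ell'(x)=0\},
$$

a countable set. Suppose that $c\notin\mathcal C$ on a set of positive Lebesgue measure. By Assumption 2.4 and the claim, one tuple fits a subset of positive measure. Let $x_0,r_0$ be the tops of its flanks. On this subset $\ell(x_0)+c\ne\tilde\ell(r_0)$. Passing to a further subset of positive measure, and exchanging the models if necessary, we may assume that $\ell(x_0)+c>\tilde\ell(r_0)$ and that (5) holds.

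By Fubini's theorem, for some $z$ this subset contains $(a,z)$ for uncountably many $a$. Index these points by $t=T(a)$. Put $c_t=c(a,z)$, and let $b_t$ be the number in (5). The hypotheses of Lemma 1 then hold.

For $s\in N$ we have $r_s\in\tilde I$, so (4) gives

$$
\tilde\ell'(r_s)=\Theta\big(\tilde\ell(r_0)-\ell(x_s)-c_t\big).
$$

By (5), the function $s\mapsto F_t(\mu(s,z))$ on $N$ is the restriction of an element of $V_z$. Hence any $d+2$ of the $F_t$ are linearly dependent on the infinite set $\mu(N,z)\subset J$. They are analytic near the compact interval $J$, so they are dependent on $J$. This contradicts Lemma 1.

Therefore $c\in\mathcal C$ almost everywhere. The gradient of a locally Lipschitz function vanishes almost everywhere on each of its level sets. So $\nabla c=0$ almost everywhere, and $c$ is constant on $\mathcal A\times\mathbb R^d$.

**Step 4. Consequences of constant $c$.** Put $\lambda=e^{-c}$. Taking the $a$-marginal of $\nu=e^c\tilde\nu$ gives $\tilde T'=\lambda T'$, so $\tilde T=\lambda T+\kappa_1$. Disintegrating over $a$ gives $\psi_a(Z)\overset d=\tilde Z$ for almost every $a$, and by continuity for every $a$. Consequently

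$$
\tilde Y(a)\overset d=\tilde g(a,\psi_a(Z))+\eta=Y(a).
$$

It remains to compare $\mu$ and $\tilde\mu$. Fix $s$. The map $(a,z)\mapsto(x_s,z)$ is a homeomorphism onto $\mathbb R^{1+d}$, so the level sets of $x_s$ are connected. On each of them, (4) confines the continuous function $r_s$ to a discrete set. Hence $r_s=\chi(x_s)$ for a continuous $\chi:\mathbb R\to\mathbb R$. By symmetry $x_s$ is a function of $r_s$, so $\chi$ is injective and thus strictly monotone.

The law of

$$
\tilde\mu(s,\psi_a(Z))=\tilde T(a)-\chi\big(T(a)-\mu(s,Z)\big)
$$

does not depend on $a$. The variable $\mu(s,Z)$ has connected support, so it has a unique median $m_0$. The right side therefore has the unique median $\tilde T(a)-\chi(T(a)-m_0)$, which must be constant in $a$. This gives $\chi(x)=\lambda x+k_s$ for some number $k_s$.

By (4), $\lambda\tilde f(\lambda x+k_s)=f(x)$ for all $x$. A probability density is not periodic, so $k_s$ does not depend on $s$. Writing $k_s=\kappa_1-\kappa_2$ yields the remaining identities in (2). ∎

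## C Proof of Theorem 2

After affine changes of $(T,\mu,\varepsilon)$ and $(\tilde T,\tilde\mu,\tilde\varepsilon)$, both noises are standard normal. By Steps 1, 2 and 4 of Appendix B, it suffices to show that $c\equiv0$.

**Step 1. Reduction to a curve.** Suppose that $c$ is not identically zero. Then $c\ne0$ on an open set. By Fubini's theorem we can fix $z$ such that its profile takes at least $k=4d+5$ values, and such that (5) and $c(a,z)\neq0$ hold for infinitely many $a$. By density and continuity, there are $k$ points of $\mathcal S_0$ at which the profile has distinct values $m_1,\dots,m_k$.

At these points, with $t=T(a)$, equations (4) and (5) give

$$
r_i^2=(t-m_i)^2-2c\quad(i=1,\dots,k),\qquad r=(r_1,\dots,r_k)\in W,\qquad c\ne0 . \tag{6}
$$

Here $W\subset\mathbb R^k$ is the restriction of $V_z+\mu(\cdot,z)V_z$ to the chosen points. It does not depend on $t$, and $\dim W\le2d+2$.

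The solutions $(t,c,r)$ of (6) form a semialgebraic set whose projection to the $t$-axis is infinite. Any such set contains the graph of a smooth map over an open interval, by semialgebraic selection and the piecewise smoothness of semialgebraic functions (Bochnak, Coste and Roy 1998, Chapter 2). Let $t\mapsto(c(t),r(t))$ be such a map. Shrink the interval so that each $r_i$ is either nowhere zero or identically zero.

**Step 2. Counting zeros.** Let $Q(m,t)=(t-m)^2-2c(t)$. Define polynomials in $m$ by

$$
R_0=1,\qquad R_{j+1}=Q\,\partial_tR_j+(\tfrac12-j)R_j\,\partial_tQ .
$$

Induction gives three facts:

- $\deg R_j\le2j$.
- Modulo $Q$, the polynomial $R_j$ is a nonzero constant multiple of $(\partial_tQ)^j$.
- If $r_i$ is nowhere zero, then $r_i^{(j)}=r_i\,R_j(m_i,t)\,Q(m_i,t)^{-j}$. If $r_i\equiv0$, then $Q(m_i,\cdot)\equiv0$ and $R_j(m_i,\cdot)\equiv0$ for $j\ge1$.

Fix $t$. All derivatives of $r$ lie in $W$, and $r(t)\ne0$ because $Q(\cdot,t)$ has at most two roots. So there is a relation $\sum_{j=0}^n\beta_jr^{(j)}(t)=0$ with $\beta_n=1$ and $1\le n\le2d+2$.

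The polynomial $\sum_{j=0}^n\beta_jR_jQ^{n-j}$ then vanishes at $m_1,\dots,m_k$. Its degree is at most $2n<k$, so it is identically zero. Reducing modulo $Q$ shows that $Q$ divides $(\partial_tQ)^n$. But $Q$ has two distinct complex roots, since $c(t)\neq0$, whereas $\partial_tQ=2(t-m)-2c'(t)$ has exactly one. This is a contradiction. ∎

## D Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Fix $a_0$ and put $\pi_a=\psi_a^{-1}\circ\psi_{a_0}$. By (2), $\pi_a$ preserves $P$ and satisfies $\mu(\cdot,\pi_a(z))=\mu(\cdot,z)$. It is jointly continuous in $(a,z)$, and $\pi_{a_0}$ is the identity.

In case (i), continuity in $a$ makes every $\pi_a$ increasing. It therefore preserves the distribution function of $P$, which is strictly increasing. So $\pi_a$ is the identity.

In case (ii), let $z$ be isolated among the points with its profile. The path $a\mapsto\pi_a(z)$ stays among those points and passes through $z$, so it is constant. Such $z$ are dense, so again $\pi_a$ is the identity.

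We can now realize the second model by $\tilde Z=\psi(Z)$, $\tilde\varepsilon=\lambda\varepsilon+\kappa_1-\kappa_2$ and $\tilde\eta=\eta$. Then $\tilde A=A$ and $\tilde Y(a)=Y(a)$ for all $a$. ∎

**Proof of Theorem 4.** By injectivity and continuity, the finitely many $z$-slopes of $g$ on its two-dimensional pieces are nonzero and have one sign. Hence $\Gamma$ is a bi-Lipschitz bijection of $\mathbb R^2$, and Assumptions 2.1 and 2.2 hold. If $\sigma_Y=\tilde\sigma_Y$, Theorem 3(i) applies. Suppose then that $\sigma_Y\ne\tilde\sigma_Y$.

**Step 1. The outcome is conditionally Gaussian.** We use analytic continuation from one affine piece, as in Kivva et al. (2022). In the model with the smaller outcome variance, the law of $g(A,Z)$ given $(A,S)=(a,s)$ is a Gaussian convolution for almost every $(a,s)$. Its density is therefore analytic. On the image of a $z$-interval where both decoders are affine, this density is the exponential of a quadratic. So it is a Gaussian density. Hence $Y$ is conditionally Gaussian, and by division of characteristic functions so is $g(A,Z)$ in both models.

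**Step 2. Both models are additive.** In either model, the conditional density of $g(A,Z)$ at $g(a,z)$ is proportional to

$$
\exp\left\{-\frac{z^2}2-\frac{(a-\mu(s,z))^2}{2\sigma_A^2}\right\}\Big/\,|\partial_zg(a,z)| .
$$

A Gaussian density has no jumps, so $g(a,\cdot)$ is affine for almost every $a$, and by continuity for every $a$. Its slope is continuous in $a$ and takes finitely many values. Thus $g(a,z)=h(a)+\gamma z$ with $\gamma$ constant.

It follows that $(a-\mu(s,z))^2$ is a polynomial in $z$ for almost every $(a,s)$. Subtracting this expression at two values of $a$ shows that $\mu(s,\cdot)$ is a polynomial, and hence affine. By continuity this holds for all $s\in\mathcal S$. The slope is continuous on the connected set $\mathcal S$ and takes finitely many values. Thus $\mu(s,z)=m(s)+bz$ with $b$ constant.

**Step 3. Identification in the additive case.** The pair $(A-m(S),\,Y-h(A))$ is centred Gaussian and independent of $S$. So, for a constant $\theta$,

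$$
\mathbb E[A\mid S=s]=m(s),\qquad \mathbb E[Y\mid A=a,S=s]=h(a)+\theta\{a-m(s)\}.
$$

By relevance $m$ is non-constant, so the observed law determines $\theta$ and then $h$. In both models $Y(a)=Y+h(a)-h(A)$, which proves the theorem. ∎

## E Proof of Proposition 1

Throughout, $T$ is the identity and $Z$ is standard normal.

**Parts (a), (b), and (e) with $d=1$.** This example uses the two-root ambiguity familiar from identification through heteroskedasticity (Rigobon 2003). Let $\mathcal S=[\pi/3,2\pi/3]$, $b_s=1-\cos s$ and $\varepsilon\sim N(0,1)$. Compare

$$
A=b_SZ+\varepsilon\sin S,\quad Y(a)=Z
\qquad\text{with}\qquad
A=-b_SZ+\varepsilon\sin S,\quad Y(a)=a+Z .
$$

In both models, $(A,Y)$ given $S=s$ is centred Gaussian with $\operatorname{Var}A=2b_s$, $\operatorname{Cov}(A,Y)=b_s$ and $\operatorname{Var}Y=1$. But $\mathbb EY(a)$ is $0$ in the first model and $a$ in the second. This proves (a).

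For (b), add a latent coordinate $Z_2$ and replace $\varepsilon\sin S$ by $(\sin^2S-\frac12)^{1/2}Z_2+\varepsilon/\sqrt2$. The noise now has constant variance, and $g$ ignores $Z_2$.

For (e) with $d=1$, restrict $S$ to $\{\pi/3,2\pi/3\}$, where $\sin S$ is constant.

**Parts (c), (d), and (e) with $d\ge3$.** Take $g(a,z)=z$, and let $p_s(a,z)=\varphi_d(z)f(a-\mu(s,z))$, where $\varphi_d$ is the standard normal density. In each case we give a value $s_0$ and a small ball $O\subset\mathbb R^{1+d}$ with smooth coordinates $(a,u_1,\dots,u_d)$, where $u_1=z_1$, such that on $O$:

- $\mu(s_0,z)=z_1$ and $f'(a-z_1)\neq0$;
- every ratio $p_s/p_{s_0}$ depends only on $(a,u_3,\dots,u_d)$.

The choices are as follows.

- For (c), take $d=2$, $\mathcal S=[0,1]$, $s_0=0$, standard normal $f$ and $\mu=z_1+s\max(|z|-1,0)$. Take $O\subset\{|z|<1<a\}$ and $u=z$.
- For (d), take $d=2$, $\mathcal S=[0,1]$, $s_0=0$ and $\mu=z_1+s$. Let $f$ be smooth, positive and proportional to $e^x$ on $[-3,3]$. Take $O\subset\{|a|<1,\ |z|<1\}$ and $u=z$.
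- For (e), take $\mathcal S=\{1,\dots,d-1\}$, $s_0=1$, standard normal $f$ and $\mu(s,z)=z_s$. Take $O\subset\{a>\max_sz_s\}$, $u_2=z_d$, and $u_{s+1}=(a-z_s)^2-(a-z_1)^2$ for $2\le s\le d-1$.

Let $w(a,u)$ be the density of $p_{s_0}(a,\cdot)$ in the coordinates $u$, and choose a nonzero $H\in C_c^\infty(O)$. For each $a$, let $\Phi_a$ be the flow, for a fixed short time, of the vector field

$$
w^{-1}\,(\partial_{u_2}H,\,-\partial_{u_1}H,\,0,\dots,0),
$$

extended by zero outside $O$. The product of this field with $w$ has zero divergence, and the flow fixes $u_3,\dots,u_d$. So $\Phi_a$ preserves every measure $p_s(a,z)\,dz$. Replacing $g$ by $\tilde g(a,z)=\Phi_a(z)$ therefore gives an equivalent model.

If $\Phi_a$ also preserved $\varphi_d(z)\,dz$, it would preserve the ratio $p_{s_0}/\varphi_d=f(a-z_1)$ on $O$, and hence $z_1$. For some $a$ it does not, because $\partial_{u_2}H\not\equiv0$ and the time is short. For that $a$, the laws of $Y(a)$ and $\tilde Y(a)$ differ. ∎
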